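\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title[Symmetric pulses can synchronize class I neurons]
{Symmetric pulses can synchronize class I neurons, up to rare phase slips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study all-to-all networks of $n\geq4$ identical class I (theta)
neurons coupled by a symmetric analytic pulse. They are time-reversible,
and all Floquet multipliers of their synchronized oscillation equal $1$.
We prove that excitatory networks nevertheless synchronize, up to rare
phase slips, from a set of initial conditions of positive measure. This
holds in two regimes: oscillatory neurons with any fixed coupling
strength and a sufficiently narrow Poisson pulse, and the weak-coupling
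limit at the onset of firing, for any pulse with a nondegenerate global
minimum at phase $0$. At time $t$ all neurons but one lie within
$t^{-1+o(1)}$ of each other, and only $O(\log t)$ slips have occurred.
In the same regimes, inhibition drives most nearby solutions away from
synchrony. For oscillatory neurons coupled by $\delta$-pulses, we prove
that synchronization has probability zero.
\end{abstract}

\maketitle

\section{introduction}

Near the onset of firing, weakly connected class I neurons reduce to the
canonical model of Hoppensteadt and Izhikevich \cite{hi,iz}. For $n$
identical neurons coupled all-to-all, with phases $\theta_i$ and
voltages $V_i=\tan(\theta_i/2)$, it reads
\begin{equation}\label{can}
V_i'=V_i^2+r,\qquad V_i\mapsto V_i+s\ \text{ whenever another neuron fires}.
\end{equation}
A neuron fires when its phase crosses $\pi$. The neurons are oscillatory
if $r>0$, and the coupling is excitatory if $s>0$. Izhikevich \cite{iz}
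concluded that this network does not synchronize, in agreement with
earlier studies of class I neurons \cite{hmm,er}.

Katriel \cite{ka} asked whether this conclusion survives when the
$\delta$-pulse is replaced by a smooth function $P$. For $r\geq0$,
positive symmetric unimodal pulses, and the full response function of
\cite{iz}, he proved that the synchronized oscillation is unstable. With
the response function $s(1+\cos\theta)$, the all-to-all network is
\begin{equation}\label{mod}
\theta_i'=1-\cos\theta_i+(1+\cos\theta_i)
\Big(r+s\sum_{j=1}^nP(\theta_j)\Big),\qquad 1\leq i\leq n .
\end{equation}
Here he found that all Floquet multipliers equal $1$ when $P$ is
symmetric, and he described this as weak desynchronization.

Equation (\ref{mod}) with symmetric $P$ has since become a standard
model \cite{lbs,la1,pi}. It is reversible under
$(\theta,t)\mapsto(-\theta,-t)$, so, as for Josephson arrays \cite{ts},
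the synchronized oscillation cannot be asymptotically stable. Neutral
solutions of this and related networks are studied in \cite{la1,di},
chaos has been observed numerically in small networks \cite{la2,rev},
and skewed pulses are known to promote collective oscillations
\cite{pi}. We know of no earlier result that determines the long-time
behavior of (\ref{mod}) near synchrony. We shall show that the network
can in fact synchronize, in the following sense.

Throughout, $n\geq4$ and $P$ is even, $2\pi$-periodic and real-analytic.
The order parameter and the geometric mean distance are
$$R=\Big|\frac1n\sum_je^{i\theta_j}\Big|,\qquad
D=\prod_{i<j}\Big|\sin\frac{\theta_i-\theta_j}{2}\Big|^{\frac{2}{n(n-1)}}.$$
We say that a solution {\bf synchronizes with exponent} $\Lambda>0$ if:

\noindent (a) $D(t)=t^{-1+o(1)}$ as $t\to\infty$, and at each time all
phases but one lie in an arc of length $O(D(t))$.

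\noindent (b) There are times $t_k$, with $k^{-1}\log t_k\to\Lambda$,
such that for $t\geq0$
$$1-R(t)\leq\frac{C}{(1+\min_k|t-t_k|)^2},\qquad
\inf_k\,(1-R(t_k))>0.$$

\noindent Near each $t_k$ a {\bf slip} occurs: one neuron leaves the
cluster, goes around the circle and rejoins it. The solution therefore
does not converge to the synchronized oscillation. However,
$\int_0^t(1-R)=O(\log t)$, so the time average of every continuous
observable converges to its average over that oscillation.

We write $\Prob_\epsilon$ for the law of the initial condition in which
$\theta_n=\pi$ and the other phases are independent and uniform in
$[\pi-\epsilon,\pi+\epsilon]$.

In section \ref{ret} we define a number $\Lambda$, the drift, from a
two-dimensional subsystem, under a hypothesis (H) which says that one
neuron cannot lock out of phase with the others. In section \ref{att} we
prove that if $\Lambda>0$, then solutions synchronize with exponent
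$\Lambda$, with probability tending to $1$ as $\epsilon\to0$. If
$\Lambda<0$, most of them leave the vicinity of synchrony. In section
\ref{smo} we verify (H) and show that $\Lambda$ has the sign of $s$ in
two regimes: narrow Poisson pulses with $r>0$, and weak coupling at the
onset of firing, with $P\geq P(0)$ and $P''(0)>0$. In section \ref{del}
we prove that for (\ref{can}) with $r>0$, almost no solution has
$D(t)\to0$. Thus the canonical model does desynchronize in a strong
sense, but with excitatory coupling an arbitrarily slight smoothing of
the pulse destroys this property.

The mechanism is that $-\log D$ is an adiabatic invariant near
synchrony. It jumps at each slip, and successive jumps are almost
independent, with mean $\Lambda$. Several tools are borrowed. We use the
M\"obius reduction of \cite{ws,mms}. Two-cluster orbits homoclinic to an
in-phase state appear in \cite{aks}. Our use of standard curves to
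produce a random walk follows work on Fermi acceleration \cite{do,ds},
and the idea that random jumps of an adiabatic invariant cause
exponential growth comes from \cite{grt}.

\section{the return map and the drift}\label{ret}

Put $\nu=1-2/n$ and $x_i=-1/V_i$. In (\ref{mod}), every $V_i$ solves the
same Riccati equation $V'=V^2+I(t)$, where $I=r+s\sum_jP(\theta_j)$. Its
solution operators are orientation-preserving M\"obius maps. The orbits
of the M\"obius group on the set of states with distinct phases are
therefore invariant. We call them {\bf leaves}.

Since $\theta_i'=2$ when $\theta_i=\pi$, the section
$\Sigma=\{\theta_n=\pi\}$ is transverse to the flow. It contains the
circle $\Gamma=\{\theta_2=\dots=\theta_n=\pi\}$, with coordinate
$v=V_1\in\Real\cup\{\infty\}$. Suppose that every solution starting on
$\Gamma$ returns to it. Then the first return to $\Sigma$ is analytic
near $\Gamma$. The corresponding M\"obius map fixes $\infty$, so the
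return map has the form
\begin{equation}\label{aff}
V_i\mapsto\lambda V_i+\mu,\qquad 1\leq i<n,
\end{equation}
where $\lambda>0$ and $\mu$ are symmetric analytic functions of the
state. On $\Gamma$ we write $T(v)=\lambda v+\mu$ and
$\ell(v)=\log\lambda$. One return multiplies a small spread of the
cluster $\{2,\dots,n\}$ by $e^{-\ell(v)}$. Reversibility gives
\begin{equation}\label{rev}
T(-T(v))=-v,\qquad \ell(-T(v))=-\ell(v).
\end{equation}
In particular $\ell(\infty)=0$. Our hypothesis is
\begin{equation}
\text{every solution starting on $\Gamma$ returns to it, and }
\inf_{v\in\Real}|T(v)-v|>0.\tag{H}
\end{equation}

\begin{lemma}\label{exp}
Assume (H). There is $\mu_0\neq0$ such that, near $x=0$,
\begin{equation}\label{lm}
\lambda=1-\frac{2\mu_0}{n}\sum_{i<n}\frac1{V_i}+O(|x|^2),\qquad
\mu=\mu_0+O(|x|).
\end{equation}
Hence $T(v)=v+d+O(1/v)$, where $d=\nu\mu_0$.
\end{lemma}

Indeed, by symmetry $\lambda=1+\lambda_1\sum x_i+O(|x|^2)$, and
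(\ref{aff}) reads $x_i\mapsto x_i/(\lambda-\mu x_i)$. If only one neuron
is displaced, its coordinate is mapped by
$x\mapsto x+(\mu_0-\lambda_1)x^2+\cdots$. If $n-1$ neurons are displaced
together, theirs is mapped by
$y\mapsto y+(\mu_0-(n-1)\lambda_1)y^2+\cdots$. After relabeling, these
are return maps of the same two-cluster system to two sections. Since
$x_i'=1+Ix_i^2$, they are conjugate by $y=-x+O(x^3)$. Their quadratic
coefficients are thus opposite, so $\lambda_1=2\mu_0/n$. Finally
$d\neq0$ by (H), which proves the lemma.

\medskip
We next introduce the classical Fatou parametrization of $T$ (see
\cite[\S10]{mi}), and the total contraction of the cluster along an
orbit:
\begin{equation}\label{psi}
\Psi(u)=\lim_{k\to\infty}T^k\big(T^{-k}(0)+ud\big),\qquad
F(v)=\lim_{k\to\infty}\sum_{j=-k}^{k-1}\ell(T^jv).
\end{equation}

\begin{lemma}\label{fat}
Assume (H). Then $\Psi$ is a diffeomorphism of $\Real$, holomorphic in a
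horizontal strip, with $\Psi(u+1)=T(\Psi(u))$. In this strip $\Psi'$ is
bounded, and tends uniformly to $d$ as $\mathrm{Re}\,u\to-\infty$. The
limit defining $f(u)=\nu F(\Psi(u))$ is locally uniform there, and $f$
has period $1$.
\end{lemma}

To see this, we may assume $d>0$. In a thin strip around $\Real$ we have
$\mathrm{Re}\,(T(v)-v)\geq c>0$ and $|T'(v)-1|\leq C/(1+|v|^2)$. The
last bound is uniformly summable along orbits. So orbits starting in a
thinner strip stay in the first one, and $(T^k)'$ is bounded above and
away from zero there. The points $v_j=T^j(0)$ satisfy
$v_j=jd+O(\log|j|)$, and
$$T(v_{-k-1}+ud)=v_{-k}+ud+O(k^{-2}),\qquad
T(v_{-k}+ud)=v_{-k}+(u+1)d+O(k^{-1}).$$
The first relation gives convergence to $\Psi$, and the second gives the
functional equation. The claims about $\Psi'$ follow from
\begin{equation}\label{dpsi}
\Psi'(u)=d\prod_{j\geq1}T'(\Psi(u-j)).
\end{equation}
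For bounded $u$ we have $\Psi(u+j)=jd+O(\log|j|)$. Therefore
$\ell(\Psi(u+j))+\ell(\Psi(u-j-1))=O(j^{-2}\log j)$, which gives the
claims about $f$.

\medskip
The {\bf drift} is
$$\Lambda=\int_0^1f(u)\,du .$$
Linear rescalings of $V$, and positive rescalings of time, change
neither (H) nor $f$. By (\ref{rev}),
\begin{equation}\label{pair}
\sum_{j=-k}^{k-1}\ell(T^jv)=\sum_{j=0}^{k-1}
\big[\ell(T^jv)-\ell(T^j(-v))\big].
\end{equation}
So $F$ is odd, and $f$ is nonconstant whenever $\Lambda\neq0$.
Reversibility does {\it not} force $\Lambda=0$, because $\Psi$ is
normalized in the distant past and need not be odd.

\section{attraction by the synchronized oscillation}\label{att}

\begin{theorem}\label{crit}
Assume that the network (\ref{mod}) satisfies (H).

\noindent (i) If $\Lambda>0$, then
$$\lim_{\epsilon\to0}\Prob_\epsilon(\text{the solution synchronizes with
exponent }\Lambda)=1.$$
In particular, such solutions fill a set of positive Lebesgue measure.

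\noindent (ii) If $\Lambda<0$, then
$$\lim_{D_0\to0}\ \liminf_{\epsilon\to0}\
\Prob_\epsilon\Big(\sup_{t>0}D(t)\geq D_0\Big)=1.$$
\end{theorem}

By reversibility the same statements hold as $t\to-\infty$.

In the proof we divide $V$ by $\mu_0$, keeping $x=-1/V$, so that
$\mu_0=1$ and $d=\nu$. We fix a leaf, on which constants may depend. We
write $a\asymp b$ when $|a/b|$ is bounded above and away from zero.

The points of the leaf on $\Sigma$ are
$$V_i=Y(z-a_i),\qquad Y>0,\quad z\in\Real,$$
where $a_1=0,a_2,\dots,a_{n-1}$ are distinct and scaled so that
$\prod_{i<j}|a_i-a_j|=1$. Let $a_-<0<a_+$ be the neighbors of $0$ in
$\{a_2,\dots,a_{n-1},\pm\infty\}$. For $a_-<z<a_+$, $z\neq0$, define
\begin{gather*}
h=-\frac{2}{n(n-1)}\sum_{i<j\leq n}\log|x_i-x_j|
=\log Y+\frac2n\sum_{i<n}\log|z-a_i|,\\
\tau=e^h\Phi(z),\qquad \Phi(z)=\int_0^z\prod_{i<n}|y-a_i|^{-2/n}\,dy.
\end{gather*}
The range of $\Phi$ is a bounded interval $(-L_-,L_+)$. We call
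$(\tau,h)$ the {\bf chart} of neuron $1$. By (\ref{lm}), the leading
part of the return map is the vector field
\begin{equation}\label{Q}
(\log Y)'=-\frac2n\sum_{i<n}\frac1{V_i},\qquad z'=\frac1Y,
\end{equation}
along which $h'=0$ and $\tau'=1$.

We give every neuron such a chart, using some other neuron to define the
section. In the chart above, $\tau>0$ means that $x_1$ is the smallest
of $x_1,\dots,x_n$, and $\tau<0$ means that it is the largest. The cyclic
order is fixed on the leaf. So when $x_1$ is the smallest, the largest
belongs to a definite neuron, which we call the {\it next} one.

Under (\ref{Q}) the differences $x_i-x_j$ evolve as they do under
$x_i'=(x_i-\bar x)^2$, where $\bar x$ is the mean of all $n$
coordinates. This equation singles out no neuron. The time left until it
blows up is $L_+e^h-\tau$ if $\tau>0$, and $-\tau$ if $\tau<0$. Hence,
viewing all coordinates as functions of the differences, for $\tau>0$
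\begin{equation}\label{next}
\text{the coordinates in the next chart are }(\tau-L_+e^h,\,h).
\end{equation}
In particular, $L_+$ is the $L_-$ of the next chart.

Let $\|f\|=\max_\Real|f|$ and fix $0<\delta\leq\frac14e^{-2\|f\|}$.

\begin{lemma}\label{one}
There are $M,\rho_0>0$ with the following property. Let $(\tau^0,h^0)$
be real, with $|\tau^0|\geq M$ and
$-(1-\frac\delta2)L_-\leq\tau^0e^{-h^0}\leq\frac34L_+$. For
$|\tau/\tau^0-1|<\rho_0$ and $|h-h^0|<\rho_0$, the return map is
holomorphic and has the form $(\tau+1+E_1,\,h+E_2)$, where
$$|E_k|+|\tau\,\partial_\tau E_k|+|\partial_hE_k|\leq C|\tau|^{-k},
\qquad k=1,2.$$
\end{lemma}

To prove this, note that $z$ ranges over a compact subset of
$(a_-,a_+)$. We have $\Phi(z)=z|z|^{-2/n}\phi(z)$ with $\phi$ analytic
and positive, and $z\Phi'/\Phi$ is bounded away from zero. Thus the map
$(\log|z|,\log Y)\mapsto(\log|\tau|,h)$ and its inverse extend
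holomorphically, with uniformly bounded derivatives, to complex balls of
fixed radius around the points in question. On these balls
\begin{equation}\label{size}
V_1\asymp\tau,\qquad V_i\asymp Y\ \ (1<i<n),\qquad
|Y|\geq c|e^h|\geq c'|\tau|.
\end{equation}
By (\ref{lm}), the increments of $\log|z|$ and $\log Y$ are
$O(1/\tau)$, and agree with (\ref{Q}) up to $O(\tau^{-2})$. By Taylor's
formula, $h$ changes by $O(\tau^{-2})$ and $\log|\tau|$ by
$1/\tau+O(\tau^{-2})$. Cauchy's estimates on smaller balls complete the
proof.

\medskip
The {\bf window} of a chart is the region
$-(1-\delta)L_-\leq\tau e^{-h}\leq-\delta L_-$. A {\bf standard curve}
of height $H$ is a curve $(\tau_0+\zeta,h(\zeta))$, $0\leq\zeta\leq1$,
such that $h(0)=H$, the point $(\tau_0,H)$ is in the window, and $h$
extends holomorphically to $|\zeta|<2$ with $|h-H|\leq e^{-H/2}$. The
next lemma follows such a curve through one slip.

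\begin{lemma}\label{slip}
There is a complex neighborhood $U$ of $[0,1]$ such that every standard
curve of sufficiently large height $H$ has an integer $N$ and a real
$u_0$ with the following properties.

\noindent (i) After $N$ returns and a change to the next chart, the
coordinates $\tilde\tau(\zeta),\tilde h(\zeta)$ are holomorphic on $U$.
Uniformly as $H\to\infty$,
$$\tilde h=H+f(u_0+\zeta)+o(1),\qquad
|\tilde\tau-\tau_*+L_+e^{\tilde h}|\leq e^{H/2},$$
where $\tau_*=\frac12L_+e^{H-\|f\|}$.

\noindent (ii) For $\zeta\in[0,1]$ this stage of the solution lasts a
time $\asymp e^H$. Throughout it $D\asymp e^{-H}$, and all phases but one
lie within $O(e^{-H})$ of each other. It contains a time $t_*$ such that
$1-R(t_*)\geq c$ and $1-R(t)\leq C(1+|t-t_*|)^{-2}$.
\end{lemma}

Let $U$ be the $\rho$-neighborhood of $[0,1]$, with $\rho$ small. It
suffices to show that every sequence of standard curves with
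$H\to\infty$ has a subsequence along which the claims hold.

{\it Step 1: approach.} Let $(\tau_m,h_m)$ be the orbit of $\zeta=0$,
followed while $\tau_m\leq-M$, with $M$ large. By lemma \ref{one},
$\tau_m$ increases by at least $\frac12$ per step, and
$|h_m-H|\leq C/|\tau_m|$. Write the orbit of $\zeta\in U$ as
$(\tau_m+y_m,h_m+w_m)$. The same lemma gives
$$|y_{m+1}-y_m|\leq C\Big(\frac{|y_m|}{\tau_m^2}+\frac{|w_m|}{|\tau_m|}\Big),
\qquad
|w_{m+1}-w_m|\leq C\Big(\frac{|y_m|}{|\tau_m|^3}+\frac{|w_m|}{\tau_m^2}\Big).$$
We sum these inequalities, using $\sum1/|\tau_m|=O(H)$. By induction,
$|y_m|\leq3$, $|w_m|\leq2e^{-H/2}+1/|\tau_m|$, and
\begin{equation}\label{app}
|y_m-\zeta|+|h_m+w_m-H|\leq C/|\tau_m|+CHe^{-H/2}.
\end{equation}

{\it Step 2: slip.} If $|\tau|\geq M$ stays bounded and
$\mathrm{Re}\,h\to\infty$, then $z\to0$, $Y\to\infty$, and
\begin{equation}\label{mid}
V_1=\nu\tau+o(1),\qquad
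h=\nu\log Y+\frac2n\log(\pm V_1)+\mathrm{const}+o(1).
\end{equation}
The sign is that of $\mathrm{Re}\,\tau$, and the constant is the same
for both signs. Over any fixed number of returns, $(V_1,\log Y)$ then
evolves by $(v,y)\mapsto(Tv,y+\ell(v))$, up to $o(1)$.

By (H), the orbit of $\zeta=0$ reaches $V_1\geq0$ a bounded number of
returns after the end of step 1. Let $m_0$ be the first such index. Along
a subsequence, $V_1$ at index $m_0$ converges to some $\Psi(u_0)$. Fix a
large $k$. By (\ref{app}) and lemma \ref{fat}, the orbit of $\zeta$
satisfies, at index $m_0-k$,
$$V_1=\Psi(u_0-k)+\nu\zeta+O(1/k)+o(1)=\Psi(u-k),$$
where $u\to u_0+\zeta$ uniformly on $U$ as first $H$ and then $k$ tend
to infinity. At index $m_0+k$ we therefore have $V_1=\Psi(u+k)+o(1)$, and
by (\ref{mid})
$$h=H+\nu\sum_{j=-k}^{k-1}\ell(\Psi(u+j))
+\frac2n\log\frac{\Psi(u+k)}{-\Psi(u-k)}+O(1/k)+o(1).$$
In the same double limit, $h-H\to f(u_0+\zeta)$.

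{\it Step 3: departure.} At index $m_0+k$ we have
$\mathrm{Re}\,\tau\geq k/2$ and $|\mathrm{Im}\,\tau|\leq C$. If $\rho$ is
small, $h$ is within $\rho_0/2$ of the real number
$H+f(u_0+\mathrm{Re}\,\zeta)\geq H-\|f\|$. By lemma \ref{one} and
induction, after $j\leq\tau_*$ further returns, $\tau$ has increased by
$j+O(1+\log(1+j/k))$ and $h$ has changed by $O(1/k)$. For large $k$,
these bounds keep the orbit in the domain of that lemma. At index
$N=m_0+\lfloor\tau_*\rfloor$ we obtain $\tau=\tau_*+O(H)$.

{\it Step 4: change of section.} Now all differences $x_i-x_j$ are
$\asymp e^{-H}$. Flowing for a complex time $O(e^{-H})$ brings the state
to the section of the next chart, and multiplies each difference by
$1+O(e^{-H})$. Up to constant factors, $Y$ and $z$ are products and
quotients of differences. So $h$ and $\log\tau$ change by $O(e^{-H})$,
and (\ref{next}) gives (i).

For (ii), let $t_*$ be the time of return $m_0$. At that time $V_1$ is
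bounded and the other voltages are large, so $1-R\geq c$. At the returns
in steps 1 and 3, we have $D\asymp e^{-h}\asymp e^{-H}$ and
$|\tau|\geq c|t-t_*|$. By (\ref{size}), the whole state then has diameter
$O(1/|\tau|)$, and the cluster has diameter $O(e^{-H})$. Every other
time is within bounded distance of one of these returns, and in bounded
time phase distances change by bounded factors. Since $N\asymp e^H$, the
lemma is proved.

\medskip
The term $L_+e^{\tilde h}$ stretches the curve by a factor of order
$e^H$. This is what randomizes the phase of the next slip.

\begin{lemma}\label{cut}
Suppose that $f$ is nonconstant. For a standard curve of large height
$H$, there are intervals $I\subset[0,1]$ with disjoint interiors, which
lemma \ref{slip} maps diffeomorphically onto standard curves $\gamma_I$,
of heights $H_I$. The numbers $p_I=\min_I|\tilde\tau'|^{-1}$ satisfy
$$\sum_Ip_I\geq1-e^{-cH}.$$
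Moreover $|H_I-H|\leq\|f\|+1$. As $H\to\infty$, the measure giving mass
$p_I$ to each $H_I-H$ converges weakly, uniformly in the curve, to the
law of $f(u)$ with $u$ uniform on $[0,1]$.
\end{lemma}

Indeed, Cauchy's estimates give, near $[0,1]$,
$$\tilde\tau'=-L_+e^{\tilde h}\tilde h'+O(e^{H/2}),\qquad
\tilde\tau''=O(e^H),\qquad \tilde h'=O(1).$$
Call $\zeta_0\in[e^{-H/4},1-e^{-H/4}]$ good if
$|\tilde h'(\zeta_0)|\geq e^{-H/8}$. Since $f$ is analytic, periodic and
nonconstant, $\max_{1\leq j\leq m}|f^{(j)}|$ is bounded away from zero
for some $m$. Hence $[0,1]$ splits into boundedly many intervals, on
each of which one of the first $m$ derivatives of $\tilde h$ is bounded
away from zero. The elementary sublevel estimate shows that the points
which are not good have measure $O(e^{-H/(8m)})$.

On the disc of radius $e^{-H/4}$ around a good point,
$$\tilde\tau'=\tilde\tau'(\zeta_0)\big(1+O(e^{-H/8})\big),\qquad
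|\tilde\tau'(\zeta_0)|\geq ce^{7H/8}.$$
So $\tilde\tau$ has an inverse branch on the disc of radius $3$ around
$\tilde\tau(\zeta_0)$, along which $\tilde h$ varies by $O(e^{-7H/8})$.
Let $I$ be the image under this branch of $[j,j+1]$, where
$j=\lfloor\tilde\tau(\zeta_0)\rfloor$. By lemma \ref{slip},
\begin{equation}\label{land}
-(1-2\delta)L_+-o(1)\leq\tilde\tau e^{-\tilde h}\leq-\tfrac12L_++o(1),
\end{equation}
so $\gamma_I$ is a standard curve. The interiors of these intervals are
components of $\tilde\tau^{-1}(\Real\setminus\mathbb{Z})$, so distinct
ones are disjoint. The intervals cover the good points, and
$p_I=|I|(1-O(e^{-H/8}))$. Together with lemma \ref{slip}(i), this proves
lemma \ref{cut}.

\medskip
We now prove theorem \ref{crit}. Consider the Markov chain on standard
curves which moves to $\gamma_I$ with probability $p_I$, and is {\it
lost} with the remaining probability. We stop it if its height falls
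below a large constant $H_*$. By the definition of $p_I$, the points of
the initial curve which follow a given finite path have Lebesgue measure
at least the probability of that path. This inequality passes to closed
sets of infinite paths, and by regularity to Borel sets.

Let $H_k$ be the successive heights, continued with increments $\Lambda$
if the chain is lost or stopped. The increments are bounded. By lemma
\ref{cut}, their conditional means are within $|\Lambda|/4$ of $\Lambda$
if $H_*$ is large.

Suppose that $\Lambda>0$. By Azuma's inequality, with probability
tending to $1$ as $H_0\to\infty$, we have $H_k\geq(H_0+k\Lambda)/2$ for
all $k$. The probability of being lost while this holds is at most
$\sum_ke^{-c(H_0+k\Lambda)/2}$, which tends to $0$. On the remaining
paths the conditional means tend to $\Lambda$, so the strong law for
martingales gives $H_k/k\to\Lambda$ almost surely. By lemma
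\ref{slip}(ii), a solution which follows such a path synchronizes with
exponent $\Lambda$.

Suppose that $\Lambda<0$. Let $k_*$ be the step at which the chain is
lost or stopped, which is almost surely finite. By convexity, each step
multiplies the conditional expectation of $e^{-cH_k}$ by at least
$1+c|\Lambda|/2$. Summing up to $k_*$ gives
$$\mathbb{E}\sum_{k<k_*}e^{-cH_k}\leq Ce^{-cH_*}.$$
The left side bounds the probability of being lost. So, outside a set of
measure $Ce^{-cH_*}$, the points of the initial curve reach a state with
$D\geq c'e^{-H_*}$.

It remains to pass from curves to $\Prob_\epsilon$. A change of section,
which has bounded distortion, places almost every initial state in the
half $\tau<0$ of a chart. There we use as coordinates the leaf
parameters $a$, the ratio $y=\tau e^{-h}$, and $h$. In these coordinates
Lebesgue measure on $\{|x|\leq C\}$ is absolutely continuous. The
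dilation $x\mapsto\epsilon x$ fixes $a$ and $y$, and adds
$\log(1/\epsilon)$ to $h$. For fixed $(a,h)$, the segment of the window
at height $h+\log(1/\epsilon)$ is a union of horizontal standard curves,
up to one piece of $\tau$-length at most $1$. The estimates above thus
bound the measure of the exceptional values of $y$ in the window. As
$\delta$ is arbitrary, integration over $(a,h)$, with Fatou's lemma and
dominated convergence, gives both limits. Finally, a set of positive
measure in $\Sigma$ sweeps out positive volume. Theorem \ref{crit} is
proved.

\section{the case of a smooth pulse}\label{smo}

We first take for $P$ the Poisson kernel
$$P_\eta(\theta)=\frac1\pi\,
\frac{\eta}{\cos^2(\theta/2)+\eta^2\sin^2(\theta/2)},\qquad0<\eta<1.$$
It is positive, symmetric, and increasing on $(0,\pi)$, as in \cite{ka}.
It concentrates at $\pi$ as $\eta\to0$, and is normalized so that a
spike then raises the other voltages by $s$, as in (\ref{can}). For
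$d\neq0$ put
$$W(d)=\sum_{m\geq1}\frac{e^{-4\pi m/|d|}}{m^2}\sin^2\frac{\pi m}{n-2},$$
which is positive because $n\geq4$.

\begin{theorem}\label{poi}
Fix $n\geq4$, $r>0$ and $s\neq0$, and let $P=P_\eta$. For all
sufficiently small $\eta$, (H) holds, and
$$\Lambda=s\eta\Big[\frac{4(n-2)^2}{\pi n}\,
W\Big(\frac{(n-2)s}{\sqrt r}\Big)+o(1)\Big]\qquad(\eta\to0).$$
Consequently, for each sufficiently small $\eta$:

\noindent (i) If $s>0$, a set of solutions of positive measure
synchronizes with exponent $\Lambda$, and its probability under
$\Prob_\epsilon$ tends to $1$ as $\epsilon\to0$.

\noindent (ii) If $s<0$, most solutions leave the vicinity of synchrony,
in the sense of theorem \ref{crit}(ii).
\end{theorem}

We deduce this from a result for pulses of general shape, in the scaling
under which the canonical model is derived.

\begin{theorem}\label{gen}
Let $n\geq4$, and let $P$ be even and analytic, with $P\geq P(0)$ and
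$P''(0)>0$. Put
$$s=\sigma\eta,\qquad r=\eta^2-nsP(0),\qquad
K=\int_{-\pi}^{\pi}\frac{P(\theta)-P(0)}{1-\cos\theta}\,d\theta.$$
As $\eta\to0+$, uniformly for $\sigma$ in compact subsets of
$\Real\setminus\{0\}$, (H) holds and
$$\Lambda=s\Big[\frac{8(n-2)^2}{n}\,P''(0)\,W\big((n-2)K\sigma\big)+o(1)\Big].$$
Thus, for small $\eta$, theorem \ref{crit}(i) applies if $s>0$, and
theorem \ref{crit}(ii) applies if $s<0$.
\end{theorem}

To obtain theorem \ref{poi}, write
$\pi P_\eta=\eta+\eta(1-\eta^2)V^2/(1+\eta^2V^2)$, and use the voltage
$\eta V$ and the time $t/\eta$. The network becomes (\ref{mod}) with
pulse $\sin^2(\theta/2)$, and with $r,s$ replaced by
$\eta^2(r+ns\eta/\pi)$ and $\eta s(1-\eta^2)/\pi$. Theorem \ref{gen}
applies, with $P''(0)=\frac12$, $K=\pi$ and $\sigma\to s/(\pi\sqrt r)$.

\medskip
We turn to the proof of theorem \ref{gen}. Let
$p(V)=P(2\arctan V)-P(0)$ and $q(V)=p(\eta V)/\eta$. Then
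$p''(0)=4P''(0)$, $K=\int_\Real p(V)V^{-2}dV$, and
$$0\leq q\leq\frac{C\eta V^2}{1+\eta^2V^2},\qquad
|q'|\leq\frac{C\eta|V|}{1+\eta^2V^2},\qquad |q''|\leq C\eta.$$
We use the voltage $V/\eta$ and the time $\eta t$. Let $A$ be the
voltage of the cluster and $B$ that of neuron $1$. With
$\alpha=(n-1)\sigma$ and $\beta=\sigma$, the equations are
\begin{equation}\label{AB}
A'=N_A(A)+\beta q(B),\qquad B'=N_B(B)+\alpha q(A),
\end{equation}
where $N_A=1+V^2+\alpha q$ and $N_B=1+V^2+\beta q$. Put
$\kappa_A=\alpha q/N_A$, $\kappa_B=\beta q/N_B$ and
$\br V=(1+V^2)^{1/2}$. Along solutions, functions with subscript $A$ or
$B$ are evaluated at $A$ or $B$. For either subscript,
\begin{equation}\label{kap}
N=\br V^2(1+O(\eta)),\qquad
|\kappa|+\br V|\kappa'|\leq\frac{C\eta}{1+\eta^2V^2}
\leq C'\min\Big(\eta,\frac1{\br V}\Big).
\end{equation}
By dominated convergence, $\int_\Real\kappa_A=\alpha K+o(1)$ and
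$\int_\Real\kappa_B=\beta K+o(1)$. By (\ref{AB}),
\begin{equation}\label{forms}
\alpha q(A)\,dt=\kappa_A\big(dA-\beta q(B)\,dt\big),\qquad
\beta q(B)\,dt=\kappa_B\big(dB-\alpha q(A)\,dt\big).
\end{equation}

Start at $v\in\Gamma$. Until $A$ fires again, its phase stays in
$[-\pi,\pi]$, and the lifted phase of $B$ stays within $2\pi$ of it. So
the integrals of $\kappa_A\,dA$, $\kappa_B\,dB$ and $dA/N_A$ are bounded.
By (\ref{forms}), $\int q(A)\,dt\leq C+C\eta\int q(B)\,dt$, and likewise
with $A$ and $B$ exchanged. Both integrals are therefore bounded. Since
$dt=(dA-\beta q(B)\,dt)/N_A$, the solution returns to $\Gamma$ in
bounded time.

From now on, time integrals are taken over one return, during which $B$
fires exactly once if $v$ is finite. For every $M\geq1$ we have
$q/\br V\leq q/M+C\eta M^2$. Hence, uniformly in $v$,
\begin{equation}\label{apr}
\int\big(1+q(A)+q(B)\big)dt\leq C,\qquad
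\int\Big(\frac{q(A)}{\br A}+\frac{q(B)}{\br B}\Big)dt\to0.
\end{equation}

Let $J=(1+AB)/(A-B)$, the cotangent of half the phase difference. It
starts at $v$ and ends at $Tv$. With $\chi_0(V)=2V/(1+V^2)$, direct
computation gives $J'=g_1J+g_0$, where
\begin{equation}\label{J}
\begin{split}
g_1&=\alpha q(A)\chi_0(A)+\beta q(B)\chi_0(B),\\
g_0&=\alpha q(A)\frac{A^2-1}{A^2+1}-\beta q(B)\frac{B^2-1}{B^2+1}.
\end{split}
\end{equation}
By (\ref{apr}), $\int|g_1|\,dt\to0$ and $\int|g_0|\,dt\leq C$. Therefore
\begin{equation}\label{Jv}
J=v(1+o(1))+O(1),\qquad \br J\asymp\br v.
\end{equation}

For an odd function $\chi$, smooth on the circle $\Real\cup\{\infty\}$,
let $\|\chi\|=\sup(\br V|\chi|+\br V^2|\chi'|)$ and
$$S[\chi](v)=\int\chi(A)\,\beta q(B)\,dt,\qquad
\tilde S[\chi](v)=\int\chi(B)\,\alpha q(A)\,dt.$$
By (\ref{AB}) and oddness, taking principal values at the spikes if
necessary,
\begin{equation}\label{id}
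\int\chi(A)N_A\,dt=-S[\chi],\qquad
\int\chi(B)N_B\,dt=\int_v^{Tv}\chi-\tilde S[\chi].
\end{equation}
The following estimate is uniform in $v$. In particular it covers the
region in which the two pulses overlap.

\begin{lemma}\label{key}
The functions $S[\chi]$ and $\tilde S[\chi]$ vanish at $v=\infty$, and
their derivatives are bounded by $C\|\chi\|\br v^{-2}$, with $C$
independent of $\eta$.
\end{lemma}

At $v=\infty$ we have $A=B$, and the integrals vanish by oddness. For
the derivative, we solve (\ref{forms}) for $\beta q(B)\,dt$. This shows
that $S[\chi]$ is the integral along the orbit of
$$\omega=\frac{\chi(A)\,\kappa_B\,(dB-\kappa_A\,dA)}{1-\kappa_A\kappa_B}.$$
This form is smooth on the torus and restricts to zero on $\Gamma$. We
have
$$d\omega=\Big[\frac{\chi'(A)\kappa_B}{1-\kappa_A\kappa_B}
+\frac{\chi(A)(\kappa_A'\kappa_B^2+\kappa_A\kappa_B')}
{(1-\kappa_A\kappa_B)^2}\Big]dA\wedge dB.$$
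Let $\Omega=(A-B)^{-2}dA\wedge dB$, which is smooth off the diagonal.
Since $(A-B)^2=\br A^2\br B^2/\br J^2$, (\ref{kap}) and (\ref{Jv}) give
$$|d\omega/\Omega|\leq C\|\chi\|\,(1+q(B))\,\br v^{-2}.$$
The divergence of (\ref{AB}) with respect to $\Omega$ is
$\alpha q'(A)+\beta q'(B)$, which is bounded. The flux of $\Omega$
through $\Gamma$ is $dv$. Thus, in flow coordinates,
\begin{equation}\label{lio}
\Omega=\exp\Big(\int_0^t\big(\alpha q'(A)+\beta q'(B)\big)\Big)\,dt\wedge dv.
\end{equation}
Stokes' theorem on the strip between two orbits, together with
(\ref{apr}), gives the bound for $S$. The form obtained by exchanging
$A$ and $B$ also restricts to zero on $\Gamma$, because
$\kappa_A(\infty)=0$. So the same argument applies to $\tilde S$, and
the lemma is proved.

\begin{lemma}\label{tr}
Let $d_0=(n-2)K\sigma$. Then $Tv-v=d_0+o(1)$, uniformly in $v\in\Real$.
In particular, (H) holds.
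\end{lemma}

Indeed, (\ref{forms}), (\ref{apr}) and (\ref{J}) give
$$Tv=v\exp\Big(\int g_1\,dt\Big)+\alpha K-\beta K-\int_v^{Tv}\kappa_B+o(1).$$
By (\ref{id}),
$$\int g_1\,dt=-S[\chi_0\kappa_A]-\tilde S[\chi_0\kappa_B]
+\int_v^{Tv}\chi_0\kappa_B.$$
Since $\|\chi_0\kappa\|=O(\eta)$, lemma \ref{key} and (\ref{Jv}) bound
this by $C\eta(1+|Tv-v|)/\br v$. Hence
$Tv-v=d_0+o(1)+O(\eta|Tv-v|)$, which proves the lemma.

\begin{lemma}\label{lim}
Put $w=v+\alpha K/2$ and $b=\beta K$. Uniformly for bounded $v$ and
bounded $\|\chi\|$,
$$S[\chi]=\int_w^{w-b}\chi+o(1),\qquad
S[\chi]+\tilde S[\chi]=\int_v^{v+d_0}\chi+o(1).$$
\end{lemma}

Here $J$ is bounded. So $J'=\alpha q(A)-\beta q(B)$, up to a term which
is $o(1)$ in $L^1$. Since $\chi$ is Lipschitz in the phase,
$$\chi(B)=\chi(J)+O(1/\br A),\qquad \chi(A)=-\chi(J)+O(1/\br B).$$
By (\ref{apr}), $S+\tilde S=\int\chi(J)\,dJ+o(1)$, which is the second
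claim.

For the first, choose $M$ so large that $|A|$ and $|B|$ are never both
at least $M$. While $|B|\geq M$ we have $q(A)=O(\eta)$ and $B'>0$. These
times therefore form a single interval, and outside it $q(B)=O(\eta)$.
When the interval begins we have $|A|<M$, so by (\ref{forms}) the
integral of $\alpha q(A)$ up to then is $\alpha K/2+o(1)$. During the
interval, $J$ thus moves from $w+o(1)$ to $w-b+o(1)$, and
$-\beta q(B)\,dt=dJ$ up to $o(1)$. This proves the lemma.

\medskip
We can now compute the drift. A small displacement from $A$ within the
cluster grows at the rate $2A$. So $\ell$ is the principal value of
$-\int2A\,dt$. By (\ref{lio}),
$\log T'=\int(\alpha q'(A)+\beta q'(B))\,dt$. Put $\chi_A=\alpha q'/N_A$
and $\chi_B=\beta q'/N_B$. Then (\ref{id}) gives
\begin{equation}\label{ll}
\ell=S[2V/N_A],\qquad \log T'(v)=\eta\,\ell^*(v)+\int_v^{Tv}\chi_B,
\end{equation}
where $\ell^*=-S[\chi_A/\eta]-\tilde S[\chi_B/\eta]$. The functions
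$2V/N_A$, $\chi_A/\eta$ and $\chi_B/\eta$ have bounded norms. Up to
$o(1)$, locally uniformly, they equal $\chi_0$, $2\alpha P''(0)\chi_0$
and $2\beta P''(0)\chi_0$. With $X(V)=\log(1+V^2)$, lemma \ref{lim}
gives, locally uniformly,
\begin{align*}
\ell(v)&=X(w-b)-X(w)+o(1),\\
\ell^*(v)&=-2P''(0)\big[(\alpha-\beta)\ell(v)
+\beta\big(X(v+d_0)-X(v)\big)\big]+o(1).
\end{align*}

Let $\Delta$ be the interval with endpoints $\pm v_*$, where
$T(-v_*)=v_*$. It is a fundamental domain for $T$, and
$v_*=d_0/2+o(1)$. By (\ref{rev}) and (\ref{ll}),
$\ell^*(-Tv)=-\ell^*(v)$, so (\ref{pair}) holds for $\ell^*$ as well as
for $\ell$. For $v\in\Delta$, the terms of (\ref{pair}) with $j\geq k$
sum to at most the variation of the function on
$\bigcup_{j\geq k}T^j\Delta$. By lemmas \ref{key} and \ref{tr}, this is
$O(1/k)$, uniformly in $\eta$. We may therefore pass to the limit in the
symmetric sums.

The product formula for the sine gives
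\begin{equation}\label{F0}
\begin{split}
F_0(w)&:=\lim_{k\to\infty}\sum_{j=-k}^{k-1}
\big[X(w+jd_0-b)-X(w+jd_0)\big]\\
&=\log\frac{\cosh(2\pi/d_0)-\cos(2\pi(w-b)/d_0)}
{\cosh(2\pi/d_0)-\cos(2\pi w/d_0)}.
\end{split}
\end{equation}
Recall that $d_0=(n-2)b$ and that
$$\log(\cosh y-\cos x)=|y|-\log2-2\sum_{m\geq1}m^{-1}e^{-m|y|}\cos mx.$$
It follows that $F_0$ has mean zero and mean square $8W(d_0)$.

Put $G(v)=\sum_{j\in\mathbb{Z}}\log T'(T^jv)$. In this sum the integrals
of $\chi_B$ add up to zero, since $\chi_B$ is odd and integrable. The
symmetric sums of $X(v+d_0)-X(v)$ telescope and tend to zero. Thus,
uniformly on $\Delta$,
\begin{equation}\label{FG}
F(v)=F_0(w)+o(1),\qquad G(v)=-2(n-2)P''(0)\,s\,F_0(w)+o(\eta).
\end{equation}

Finally let $\varrho=|(\Psi^{-1})'|$, a probability density on $\Delta$.
By (\ref{dpsi}),
$$\varrho(v)=|d|^{-1}\prod_{j\geq1}T'(T^{-j}v)^{-1}.$$
The variation of $\ell^*$ is bounded, so by (\ref{ll}) $\varrho$ is
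constant on $\Delta$ up to a factor $1+O(\eta)$. Differentiating
(\ref{rev}) gives $T'(-Tv)\,T'(v)=1$, whence
$\varrho(-v)=e^{G(v)}\varrho(v)$. Since $F$ is odd, we obtain the exact
formula
$$\Lambda=\nu\int_\Delta F\varrho\,dv
=\frac\nu2\int_\Delta F\,(1-e^G)\,\varrho\,dv .$$
Inserting (\ref{FG}), we find
$\Lambda=8\nu(n-2)P''(0)\,s\,W(d_0)+o(\eta)$. This proves theorem
\ref{gen}.

\medskip
The leading term vanishes when $n=3$, and when $P''(0)=0$, as for the
pulses $(1-\cos\theta)^m$ with $m\geq2$. We do not determine the sign of
the drift in these cases.

\section{the case of a $\delta$-pulse}\label{del}

In the canonical model itself the drift is exactly zero. There is also
an invariant area, which allows a conclusion about all initial
conditions outside a null set.

\begin{theorem}\label{null}
Let $n\geq4$, $r>0$ and $s\neq0$. The initial conditions for which the
solution of (\ref{can}) satisfies $D(t)\to0$ form a set of measure zero.
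\end{theorem}

By rescaling we may take $r=1$, and by Fubini's theorem we may fix a
leaf. Put $\varphi_i=\theta_i/2$. The differences $\varphi_i-\varphi_j$
are constant between spikes, and the neurons fire in a fixed cyclic
order. A spike of neuron $j$ acts by
$$\cot(\varphi_j-\varphi_i)\mapsto\cot(\varphi_j-\varphi_i)+s .$$
This map is analytic on the whole torus. Composing $n$ such maps in the
firing order, we extend the return map analytically to $\Sigma$, in the
form (\ref{aff}). Near synchrony a spike adds
$s(\varphi_i-\varphi_j)^2$ to $\varphi_i$, up to cubic terms. This gives
(\ref{lm}) with $\mu_0=ns$.

On $\Gamma$, each spike of the cluster adds $s$ to
$v=\cot(\varphi_n-\varphi_1)$, and the spike of neuron $1$ subtracts
$s$. Hence
$$Tv=v+(n-2)s,\qquad \ell(v)=X(v+ms-s)-X(v+ms),$$
for an integer $m$ depending on the chart. By (\ref{F0}), $f$ is
nonconstant, has mean zero, and is the same in all charts up to
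translation. A change of section consists of at most $n$ spikes, and
multiplies differences by $1+O(|x|)$, as step 4 of lemma \ref{slip}
requires. So lemmas \ref{fat}, \ref{one}, \ref{slip} and \ref{cut}
apply.

Next, write a state of the leaf as the image of a fixed state under a
M\"obius map $g$. The free flow multiplies $g$ on the left by rotations
fixing $\sqrt{-1}$. The phase differences are therefore described by the
point $g^{-1}(\sqrt{-1})$ of the hyperbolic plane. Changing the fixed
state acts on this point by an isometry. When a neuron fires, we can
write the other voltages as $Y(z-a_i)$. The point is then
$-z+\sqrt{-1}/Y$, and the hyperbolic area is $dz\,dY$. The spike
$z\mapsto z+s/Y$ preserves this area. Thus the map $\mathcal S$ from one
spike to the next is an area-preserving bijection of $n$ copies of the
hyperbolic plane. In each chart, the area is a constant multiple of
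$dz\,dY=d\tau\,dh$.

Let $C$ be a large constant. Let $\mathcal B_H$ be the set of points in
the windows which have $H\leq h\leq H+C$, and whose forward orbits
satisfy $D\leq Ce^{-H}$ forever. We claim that
\begin{equation}\label{small}
\mathrm{area}(\mathcal B_H)=o(e^H).
\end{equation}
Start the Markov chain of section \ref{att} on a horizontal standard
curve with height in this range. By lemma \ref{cut}, as $H\to\infty$ its
first $k$ increments converge in law to independent copies of $f(u)$. A
nondegenerate random walk with mean zero is almost surely unbounded
below. So, for each fixed $C'$, the chain falls below height $H-C'$ with
probability tending to $1$. If $C'$ is large, the points following such
paths are not in $\mathcal B_H$. Integrating over the windows gives
(\ref{small}).

We claim also that an orbit with $D\to0$ visits $\mathcal B_H$ at least
$ce^H$ times, for every large $H$. Along such an orbit $g$ leaves every
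compact set, so all phases but at most one become close together. By
(H), there are then arbitrarily late spikes at which all $n$ phases are
arbitrarily close. Such a state lies in a chart with $h$ and $|\tau|$
large and $-\frac23L_-\leq\tau e^{-h}\leq\frac12L_+$. If $\tau>0$, lemma
\ref{one} and (\ref{next}) carry it into a window. If $\tau<0$, the four
steps of lemma \ref{slip}, applied to this single orbit, do so.

We now apply lemma \ref{slip} repeatedly, each time to the horizontal
curve starting at the current point. This divides the orbit into stages
whose heights have bounded increments and tend to infinity. Take the
first stage from which all heights are at least $H+1$. By (\ref{land})
and lemma \ref{one}, its first $ce^H$ returns lie in $\mathcal B_H$.
This proves the claim.

Suppose that the set where $D\to0$ has positive area. For some $D_0>0$,
so does its subset $E$ on which $D\geq D_0$ initially and $D<D_0$ at all
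later spikes. The sets $\mathcal S^mE$ are pairwise disjoint. By Fatou's
lemma and (\ref{small}),
$$c\,\mathrm{area}(E)\leq\liminf_{H\to\infty}e^{-H}\sum_{m\geq0}
\mathrm{area}(\mathcal S^mE\cap\mathcal B_H)
\leq\liminf_{H\to\infty}e^{-H}\mathrm{area}(\mathcal B_H)=0.$$
This contradiction proves theorem \ref{null}.

\end{document}
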